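# Nonexpansive Semigroups in Hilbert Spaces: Residual Rate 1/N for Cancellative Semigroups of Polynomial Growth, but Not for All Amenable Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a finitely generated monoid $S$ act on a Hilbert space by nonexpansive mappings with a common fixed point. If $S$ is cancellative and has polynomial growth, we construct a random composition of means which uses $N$ evaluations of the generators and has root mean square fixed point residual $O(1/N)$. This order is optimal over all Hilbert spaces when $S$ is infinite. Amenability does not suffice. For the amenable monoids $\mathbb Z^d\rtimes_M\mathbb N$ with $M\in GL_d(\mathbb Z)$, the optimal order is $1/N$ if all eigenvalues of $M$ are roots of unity, and otherwise it is $N^{-1/2}$ up to a factor $\sqrt{\log N}$. We apply the construction to variational inequalities over the common fixed point set.

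## 1. Introduction

Throughout, $H$ is a real Hilbert space and $S$ is a monoid generated by a finite set $A$. A *nonexpansive action* of $S$ on a convex set $K\subset H$ is a family $\varphi=\{T_g:g\in S\}$ of nonexpansive self-mappings of $K$ with $T_{gg'}=T_gT_{g'}$ and $T_1=I$. Its set $\mathrm{Fix}(\varphi)$ of common fixed points is the zero set of the *residual*

$$\operatorname{res}(y)=\max_{a\in A}\|y-T_ay\|.$$

For a single mapping $T$, Halpern [1] studied the iteration

$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)Tx_n. \tag{1.1}$$

With suitable parameters its residual after $N$ steps is $O(1/N)$, by Sabach and Shtern [2] and Lieder [3]. Park and Ryu [4] proved a matching lower bound.

For two commuting mappings, Shimizu and Takahashi [5] replaced $T$ by double Cesàro means. For amenable semigroups, Lau, Miyake and Takahashi [6] used the mappings $T_\mu x=\int T_gx\,d\mu(g)$ along a left regular sequence of means $\mu_n$. With such means, Piri and Vaezi [7] proved that

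$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nF)T_{\mu_n}x_n \tag{1.2}$$

converges strongly to the solution $x^*\in\mathrm{Fix}(\varphi)$ of

$$\langle(F-\gamma f)x^*,x-x^*\rangle\ge0,\qquad x\in\mathrm{Fix}(\varphi), \tag{1.3}$$

under assumptions recalled in Section 4.

These semigroup theorems do not account for the cost of evaluating $T_\mu$. The standard estimate of $\operatorname{res}(T_\mu x)$ involves the square root of the invariance defect of $\mu$, and for double Cesàro means it gives $O(N^{-1/4})$ after $N$ evaluations. A Mann iteration that ignores the relations of $S$ already gives $O(N^{-1/2})$. This raises the question of which noncommutative semigroups allow the rate of a single mapping, and whether amenability is enough.

To make this precise, call an *$N$-evaluation method* any procedure which receives $x\in H$, requests at most $N$ values $T_aq$ with $a\in A$ and $q\in H$, and returns a point $y$. Its choices may be adaptive and random. Random vectors are assumed strongly measurable, and $\|\cdot\|_2$ denotes the root mean square norm. Let $\varepsilon_S(N)$ be the infimum of all $\varepsilon$ such that, on every Hilbert space, some $N$-evaluation method satisfies

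$$\|\operatorname{res}(y)\|_2\le\varepsilon\, \operatorname{dist}(x,\mathrm{Fix}(\varphi))$$

for all $x$ and all nonexpansive actions on that space with $\mathrm{Fix}(\varphi)\ne\emptyset$.

In this paper we prove the following, with constants depending only on $S$ and $A$.

* If $S$ is cancellative and has polynomial growth, then $\varepsilon_S(N)=O(1/N)$, and $\varepsilon_S(N)\asymp1/N$ if $S$ is also infinite (Theorem 3.1). The method is a composition of mappings $T_\nu$ and does not depend on the action.
* If $S$ acts on $\mathbb C$ by invertible nonexpansive complex affine maps, including a strict contraction, without a common fixed point, then $\varepsilon_S(N)$ lies between constant multiples of $(N\log N)^{-1/2}$ and $N^{-1/2}$ (Theorem 3.2). This occurs for some amenable cancellative monoids.

The first result covers, for instance, all finitely generated monoids of unipotent upper triangular matrices. Together the two results decide the question for every $\mathbb Z^d\rtimes_M\mathbb N$ with $M\in GL_d(\mathbb Z)$, and they characterize virtual nilpotence among finitely generated solvable groups. All rates concern the residual, not the distance to a solution.

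Our method averages on a decreasing sequence of scales. It uses Bruck's observation [8] that nonexpansive mappings become almost affine far along an orbit, and Maurey's empirical approximation of averages [9]. In a noncommutative semigroup, moving along an orbit conjugates the generators, and this can undo earlier averaging. We control the conjugation by weighted word lengths, a discrete form of the rescaled metrics of Pansu [10], and by constructing short common denominators which almost commute with coset representatives of a nilpotent subgroup. The lower bounds use the resisting oracle technique of Nemirovsky [11].

## 2. Preliminaries

For a finite family $p=(p_l)$ in $H$, let $\bar p$ be its average and $\operatorname{Var}(p)$ the average of $\|p_l-\bar p\|^2$. The first lemma is a form of Zarantonello's inequality.

**Lemma 2.1.** *If $T$ is nonexpansive on a convex set containing the $p_l$, then*

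$$\|T\bar p-\overline{Tp}\|^2\le\operatorname{Var}(p)-\operatorname{Var}(Tp).$$

*Proof.* The sum $\|T\bar p-\overline{Tp}\|^2+\operatorname{Var}(Tp)$ is the average of $\|Tp_l-T\bar p\|^2$, which is at most $\operatorname{Var}(p)$. □

**Lemma 2.2** (see [7, Lemma 2.6]). *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-b_n)a_n+b_nc_n$, where $b_n\in(0,1)$, $\sum b_n=\infty$ and $\limsup c_n\le0$. Then $a_n\to0$.*

Let $S_r$ be the set of products of at most $r$ elements of $A$. The monoid has *polynomial growth* if $|S_r|$ is bounded by a polynomial in $r$.

**Lemma 2.3** (Grigorchuk [12]). *A finitely generated cancellative semigroup of polynomial growth embeds in a virtually nilpotent group.*

Until the end of Lemma 2.8, let $S\subset G$, where $G$ is virtually nilpotent and is generated as a group by $A$. Write $|g|$ for word length in $A\cup A^{-1}$, and put

$$B(r)=\{g:|g|\le r\},\qquad g^u=u^{-1}gu,\qquad [g,u]=g^{-1}g^u.$$

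Fix a normal nilpotent subgroup $\Gamma$ of finite index, with lower central series $\Gamma=\Gamma_1\supset\dots\supset\Gamma_{s+1}=\{1\}$, where $s\ge1$. Fix a set $\Lambda\ni1$ of coset representatives. Each $\Gamma_k$ is finitely generated and normal in $G$, and the word length of $\Gamma$ is comparable to $|\cdot|$. The letter $C$ denotes constants, possibly different at each occurrence, which depend only on these fixed algebraic data.

**Lemma 2.4** (see [13] and [14, Chapter 14]).

(i) *For fixed $y\in\Gamma_k$, one has $|y^e|=O(e^{1/k})$ for $e\ge1$.*

(ii) *Elements of $\Gamma_s\cap B(r)$ have length $O(r^s)$ in any fixed finite generating set of $\Gamma_s$.*

(iii) *$|B(2r)|\le C|B(r)|$ for $r\ge1$.*

Choose finite symmetric generating sets $Y_k$ of $\Gamma_k$ such that $A\subset\Lambda Y_1$ and each $Y_k\Gamma_{k+1}$ is invariant under conjugation by $G$. The last property is obtained by adjoining the conjugates under $\Lambda$.

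For $n\ge1$, give each letter of $Y_i$ the weight $n^{1-i}$. For $w\in\Gamma_k$, let $\sigma_n^{(k)}(w)$ be the least weight of a word in $Y_k\sqcup\dots\sqcup Y_s$ representing $w$. These functions are symmetric and subadditive. Put

$$\sigma=\sigma_n^{(1)},\qquad \rho(tw)=\sigma(w)\quad(t\in\Lambda,\ w\in\Gamma),\qquad D(h)=\{g\in G:\rho(g)\le h\}.$$

The sets $D(h)$ are finite. *All constants below are independent of $n$.*

**Lemma 2.5.** *For $w\in\Gamma_k$, $g\in G$ and $x\in Y_j$,*

$$\sigma_n^{(k)}(w^g)\le e^{C|g|/n}\sigma_n^{(k)}(w),\qquad \sigma_n^{(k)}(w^x)\le(1+Cn^{-j})\sigma_n^{(k)}(w). \tag{2.1}$$

*There is a constant $C_0$ such that, for $w\in\Gamma$ and $g,q\in G$,*

$$|\rho(wq)-\rho(q)|\le C_0\sigma(w),\qquad|\rho(gq)-\rho(q)|\le C_0(1+\rho(g)). \tag{2.2}$$

*Proof.* Let $y\in Y_i$ and $a\in A\cup A^{-1}$. Then $y^a$ is a letter of $Y_i$ times one of finitely many elements of $\Gamma_{i+1}$, so it has weight at most $(1+C/n)n^{1-i}$. Applying this letter by letter, and iterating, gives the first estimate in (2.1). The second follows in the same way from $y^x=y[y,x]$ and $[y,x]\in\Gamma_{i+j}$.

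If $q=tw'$, then $wq=tw^tw'$, and $\sigma(w^t)\le C\sigma(w)$ by (2.1). Left multiplication by an element of $\Lambda$ multiplies $w'$ on the left by one of finitely many elements of $\Gamma$. These two observations give (2.2). □

For a probability measure $\mu$ on $G$, let $g\mu$ be its image under $q\mapsto gq$.

**Lemma 2.6.** *Let $1\le h\le n$. Then $D(3h)\subset B(Cn(h/n)^{1/s})$, and there is a probability measure $\mu_h$ on $D(2h)$ such that*

$$\|w\mu_h-\mu_h\|_1\le\frac{C\sigma(w)}h\quad(w\in\Gamma),\qquad\|g\mu_h-\mu_h\|_1\le\frac{C(1+\rho(g))}h\quad(g\in G). \tag{2.3}$$

*Proof.* Order each $Y_k$. We first show that every $w\in\Gamma$ with $\sigma(w)\le3h$ has the form

$$w=\prod_{k=1}^s\prod_{y\in Y_k}y^{e_y},\qquad0\le e_y\le Chn^{k-1}\quad(y\in Y_k). \tag{2.4}$$

Consider a word in $Y_k\sqcup\dots\sqcup Y_s$ of weight at most $Ch$. It contains $p\le Chn^{k-1}$ letters of $Y_k$. By (2.1), conjugation by at most $p$ such letters multiplies $\sigma_n^{(k+1)}$ by at most $\exp(Cpn^{-k})\le C$. Moving these letters to the left therefore leaves a remainder in $\Gamma_{k+1}$ of weight at most $Ch$.

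Next sort the $p$ letters by at most $p^2$ adjacent transpositions. Each transposition creates a commutator in $\Gamma_{2k}$, whose weight after it is moved to the right of the $p$ letters is at most $Cn^{1-2k}$. The added weight is at most $Cp^2n^{1-2k}\le Ch^2/n\le Ch$. Doing this for $k=1,\dots,s$ proves (2.4).

By Lemma 2.4(i), every expression (2.4), and every terminal segment of it, has word length at most

$$C\sum_{k=1}^s(hn^{k-1})^{1/k}\le Cn(h/n)^{1/s}\le Cn.$$

This proves the inclusion.

Suppose that the exponents of two expressions $w,w'$ of the form (2.4) differ by at most $\epsilon hn^{k-1}$ for $y\in Y_k$. Changing one exponent at a time and using (2.1), we get $\sigma(w^{-1}w')\le C\epsilon h$. Fix $\epsilon$ so that this is at most $h$. The range of exponents is covered by boundedly many boxes of this size. Hence $|D(2h)|\le C|D(h)|$.

Let $\mu_h(q)$ be proportional to $\max\{2h-\rho(q),0\}$. The normalizing sum is at least $h|D(h)|$. If left multiplication by $g$ changes $\rho$ by at most $b$, then

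$$\|g\mu_h-\mu_h\|_1\le \frac{2b|D(2h)|}{h|D(h)|}\le \frac{Cb}h.$$

Now apply (2.2). □

The measures $\mu_h$ live on $G$, whereas only $S$ acts. The next lemma moves them into $S$ at linear cost.

**Lemma 2.7.** *For every $r\ge1$ there is $c\in G$ with $cB(r)\subset S_{Cr}$.*

*Proof.* We use induction on the class $s$ of $\Gamma$. If $\Gamma$ is trivial, then $S=G$ is finite and $c=1$ works.

First, $\Gamma$ is generated as a group by a finite set $P\subset S\cap\Gamma$. Indeed, $S$ maps onto the finite group $G/\Gamma$, of order $m$, say. So $\Gamma$ has Schreier generators $tat'^{-1}$ with $t,t'\in S$ and $a\in A$. Each equals $(tat'^{m-1})(t'^m)^{-1}$, and both bracketed elements lie in $S\cap\Gamma$. The central subgroup $\Gamma_s$ of $\Gamma$ is then generated by the finitely many commutators $\omega=[p_1,\dots,p_s]$ with $p_i\in P$. For $s=1$ this means $\omega=p_1$.

In the free nilpotent group of class $s$ on $\xi_1,\dots,\xi_s$, let $P_0$ be the monoid generated by the $\xi_i$. For $p,q\in P_0$, polynomial growth forces two different words of equal length in $p,q$ to coincide. Cancelling their common ending gives $P_0p\cap P_0q\neq\emptyset$. Thus $P_0^{-1}P_0$ is the whole group, and

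$$[\xi_1,\dots,\xi_s]=U^{-1}U'$$

for two fixed positive words $U,U'$. For $l\ge0$, write $2^l=t_1\cdots t_s$ with positive integers $t_i\le2^{\lceil l/s\rceil}$, and substitute $\xi_i=p_i^{t_i}$. The commutator becomes $\omega^{2^l}$. We obtain $u_{\omega,l}\in\Gamma$ with

$$u_{\omega,l},\ \ u_{\omega,l}\,\omega^{2^l}\in S_{C2^{l/s}}. \tag{2.5}$$

The induction hypothesis for $G/\Gamma_s$ provides $c'\in S_{Cr}$ such that, for every $g\in B(r)$, we have $c'g=\zeta v$ with $\zeta\in\Gamma_s$ and $v\in S_{Cr}$. Since $|\zeta|\le Cr$, Lemma 2.4(ii) gives $\zeta=\prod_\omega\omega^{e_\omega}$ with $|e_\omega|<2^L\le Cr^s$, where $L$ is independent of $g$. Put

$$c''=\Big(\prod_\omega\prod_{l=0}^Lu_{\omega,l}\Big)\prod_\omega\omega^{2^L}.$$

Expand each $2^L+e_\omega$ in base two. Since the $\omega$ are central in $\Gamma$, the element $c''\zeta$ is a product containing, for each $(\omega,l)$, one of the two elements in (2.5). Summing the geometric series of lengths gives $c''\zeta\in S_{Cr}$. Hence $c=c''c'$ works. □

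**Lemma 2.8.** *For every $r\ge1$ there is $c(r)\in\Gamma$ such that*

$$c(r)B(r)\subset S_{Cr},\qquad\sigma_n^{(1)}([t,c(r)])\le Cr/n\quad(t\in\Lambda,\ n\ge r). \tag{2.6}$$

*Proof.* Fix $r_0\ge1$ with $\Lambda^s\subset B(r_0)$. Lemma 2.7 for the opposite group gives a fixed $d$ with $B(r_0)d\subset S$. Choose $c_0$ with $c_0B(r+2r_0)\subset S_{Cr}$, and then $t_0\in\Lambda$ with $c_1=dc_0t_0\in\Gamma$. We have $c_1B(r)\subset S_{Cr}$, and $c_1^g=(g^{-1}d)(c_0t_0g)\in S_{Cr}$ for $g\in\Lambda^s$.

Order $\Lambda$ with $1$ last and define

$$c_{k+1}=\prod_{t\in\Lambda}c_k^t,\qquad c(r)=c_{s+1}.$$

Then $c(r)$ is a product of $|\Lambda|^s$ conjugates $c_1^g$ with $g\in\Lambda^s$, and the last factor is $c_1$. This proves the inclusion in (2.6).

Call an element of $\Gamma_2$ *small* if its $\sigma_r^{(2)}$-length is bounded independently of $r$. Smallness is preserved by inverses, by boundedly many multiplications and, by (2.1), by conjugation with elements of length $O(r)$. Moreover, $[w,c]$ is small when $w\in\Gamma$ is fixed and $c\in\Gamma$ has length $O(r)$. To see this, write $c$ as a product of $O(r)$ letters $y\in Y_1$ and use $[w,c'y]=[w,y][w,c']^y$ together with $\sigma_r^{(2)}([w,y])\le C/r$.

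We claim that, for $1\le k\le s+1$ and $t\in\Lambda$,

$$c_k^t=c_k\,\epsilon_t\zeta_t\quad\text{with $\epsilon_t$ small and }\zeta_t\in\Gamma_k. \tag{2.7}$$

For $k=1$ take $\epsilon_t=1$. Assume (2.7) for some $k\le s$, and fix $g\in\Lambda$. Write $tg=t^*w_t$, where $t\mapsto t^*$ permutes $\Lambda$ and the $w_t$ lie in a fixed finite subset of $\Gamma$. Then $c_k^{tg}$ equals $c_k^{t^*}$ times a small element. The $\zeta_t$ are central in $\Gamma$ modulo $\Gamma_{k+1}$. Moving the small factors to the right, we find small $\epsilon,\epsilon'$ with

$$c_{k+1}\equiv c_k^{|\Lambda|}\,\epsilon\prod_t\zeta_t,\qquad c_{k+1}^g\equiv c_k^{|\Lambda|}\,\epsilon'\prod_t\zeta_t\pmod{\Gamma_{k+1}}.$$

Thus $c_{k+1}^g\in c_{k+1}\epsilon^{-1}\epsilon'\Gamma_{k+1}$, which proves the claim.

Taking $k=s+1$ shows that $[t,c(r)]$ is small. Finally, $\sigma_n^{(1)}\le\sigma_n^{(2)}\le(r/n)\sigma_r^{(2)}$ on $\Gamma_2$ when $n\ge r$. □

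In the last lemma $S$ is an arbitrary finitely generated monoid. The argument is the standard one from [11].

**Lemma 2.9.** *Let $\pi$ be an action of $S$ by linear operators of norm at most one on a separable Hilbert space $X$. Let $0\neq\xi\in X$, and let $\{0\}=X_0\subset\dots\subset X_N$ be closed subspaces with*

$$\pi_a(\xi+X_i)\subset\xi+X_{i+1}\qquad(a\in A,\ i<N). \tag{2.8}$$

*If every point of $\xi+X_N$ has residual at least $\delta$, then $\varepsilon_S(N)\ge\delta/\|\xi\|$.*

*Proof.* Take a method on a nonseparable space $H$, started at $0$. For a linear isometry $U:X\to H$, the formula

$$T_gy=U\big(\pi_g(\xi+U^*y)-\xi\big)+(I-UU^*)y$$

defines a nonexpansive action which fixes $-U\xi$. Regard the output as query number $N+1$.

We construct $U$ successively on the spaces $X_i$. Suppose that $U|_{X_i}$ has been chosen and determines the first $i$ answers. Then it determines the next random query $q$, which almost surely lies in some separable subspace. Require that $U(X\ominus X_i)$ be orthogonal to this subspace. Then $U^*q=(U|_{X_i})^*q\in X_i$, and by (2.8) the answer depends only on $U|_{X_{i+1}}$. Since $H$ is nonseparable, $U$ can be extended at each stage, and finally to $X$, subject to all these requirements.

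Almost surely the output satisfies $U^*y\in X_N$. Since $\|y-T_ay\|=\|(I-\pi_a)(\xi+U^*y)\|$, its residual is at least $\delta$. □

For deterministic methods the same proof works in every infinite-dimensional Hilbert space.

## 3. Rate of Convergence Theorems

We begin with the principal theorem.

**Theorem 3.1.** *Let $S$ be a finitely generated cancellative monoid of polynomial growth. There is a constant $C=C(S,A)$ with the following property. For every $N\ge1$ there is a random finite sequence of finitely supported means on $S$, chosen independently of the action, whose composition $W_N$ requires at most $N$ evaluations of the generators and satisfies*

$$\|\operatorname{res}(W_Nx)\|_2\le\frac CN\|x-p\| \tag{3.1}$$

*for every nonexpansive action $\varphi$ on a convex subset $K$ of a Hilbert space, every $x\in K$ and every $p\in\mathrm{Fix}(\varphi)$. If $S$ is infinite, then $\varepsilon_S(N)\asymp1/N$.*

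*Proof.* By Lemma 2.3 we are in the setting of Lemmas 2.4–2.8. Put $R=\|x-p\|$.

*Step 1: the scales.* Fix an integer $Q\ge\max\{2,8C_0\}$, with $C_0$ from (2.2). Let $n=Q^J$. For $0\le j\le J$ put

$$h_j=Q^{J-j},\qquad D_j=D(3h_j),\qquad r_j=C_1nQ^{-j/s},$$

where $C_1\ge1$ is chosen by Lemma 2.6 so that $D_j\subset B(r_j)$. Let $C_2\ge1$ be the constant in (2.6), and now write

$$c_j=c(r_j),\qquad b_j=c(C_2r_j).$$

Then

$$c_jD_j\subset S_{C_2r_j},\qquad b_j\in Sg\quad\text{for all }g\in c_{j+1}D_{j+1}. \tag{3.2}$$

The second assertion holds because $g^{-1}\in B(C_2r_j)$.

Let $\eta_j=j^4Q^{-j/s}$. Consider $u=b_j^kc_j$ with $0\le k<j^4$, and $z\in D(2h_j)$. Both $u$ and $uz$ belong to $S_{Cn\eta_j}$, so

$$\sigma(w^{uz})\le e^{C\eta_j}\sigma(w)\qquad(w\in\Gamma). \tag{3.3}$$

If $C_2r_j\le n$, then (2.1), (2.6) and the identity $[t,gg']=[t,g'][t,g]^{g'}$ give $\sigma([t,u])\le C\eta_je^{C\eta_j}$ for $t\in\Lambda$. Hence there is $j_0\ge1$, independent of $J$, such that for $j_0\le j\le J$ the factor in (3.3) is at most $2$ and $\sigma([t,u])\le1$. Since $(tw)^u=t[t,u]w^u$, we get

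$$\rho(v^u)\le1+2\rho(v)\qquad(v\in G). \tag{3.4}$$

For $j_0\le j<J$, $v\in D_{j+1}$ and $z\in D(2h_j)$, it follows from (2.2) that $\rho(v^uz)\le2h_j+C_0(2+6h_{j+1})\le3h_j$. That is,

$$v^uz\in D_j. \tag{3.5}$$

*Step 2: the method.* Suppose that $J\ge j_0$, and put $x_{j_0}=x$. At stage $j=j_0,\dots,J-1$, choose $k$ uniformly from $\{0,\dots,j^4-1\}$, and choose $z_1,\dots,z_{j^4}$ with law $\mu_{h_j}$. All choices are independent. Set

$$x_{j+1}=\frac1{j^4}\sum_{l=1}^{j^4}T_{b_j^kc_jz_l}\,x_j,\qquad y=T_{c_J}x_J. \tag{3.6}$$

The number of generator evaluations is at most $Cn\sum_{j\ge1}j^8Q^{-j/s}\le C_3n$. We shall prove that $\|\operatorname{res}(y)\|_2\le CR/n$.

For $v\in D_j$ put $f_j(v)=T_{c_jv}x_j$. We compare $f_j$ with a smoother random function $\ell_j:D_j\to K$, which the method does not compute. Let $\ell_{j_0}\equiv p$. With $u=b_j^kc_j$ and $\mu=\mu_{h_j}$, define

$$\ell_{j+1}(v)=\sum_z\mu(z)\,T_{c_{j+1}vuz}\,x_j=\sum_z\mu(z)\,T_{c_{j+1}b_j^k}\,f_j(v^uz). \tag{3.7}$$

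The two expressions agree because $vu=uv^u$, and they are defined by (3.2) and (3.5). Put

$$E_j=\max_{v\in D_j}\|f_j(v)-\ell_j(v)\|_2,\qquad V_j=\max_{v\in D_j}\|f_j(v)-f_j(1)\|_2.$$

Let $L_j\ge0$ be the least constant such that

$$\|\ell_j(vw)-\ell_j(v)\|_2\le L_j\sigma(w)\qquad(w\in\Gamma;\ v,vw\in D_j).$$

Initially $L_{j_0}=0$, $E_{j_0}\le R$ and $V_{j_0}\le2R$.

*Step 3: the approximation error.* We claim that

$$E_{j+1}\le2V_j/j^2. \tag{3.8}$$

Fix $v\in D_{j+1}$, and write $g=c_{j+1}v$, $b=b_j$ and $q_l=f_j(z_l)$. Thus $x_{j+1}$ is the average of the family $T_{b^k}q$. By (3.2) we have $b\in Sg$, and nonexpansive mappings do not increase the variance. Lemma 2.1 therefore gives

$$\big\|f_{j+1}(v)-\overline{T_{gb^k}q}\big\|^2\le\operatorname{Var}(T_{b^k}q)-\operatorname{Var}(T_{gb^k}q)\le\operatorname{Var}(T_{b^k}q)-\operatorname{Var}(T_{b^{k+1}}q).$$

The family $q$ is independent of $k$, so the average over $k$ telescopes. The expectation of the left side is at most $\mathbb E\operatorname{Var}(q)/j^4\le V_j^2/j^4$.

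Given $k$ and the earlier stages, the vectors $T_{gb^k}q_l$ are independent with mean $\ell_{j+1}(v)$. Also $\|T_{gb^k}q_l-T_{gb^k}f_j(1)\|\le\|q_l-f_j(1)\|$. Hence

$$\mathbb E\big\|\overline{T_{gb^k}q}-\ell_{j+1}(v)\big\|^2\le V_j^2/j^4,$$

and (3.8) follows.

*Step 4: the Lipschitz constant.* We claim that

$$L_{j+1}\le e^{C\eta_j}L_j+CE_j/h_j. \tag{3.9}$$

Fix the value of $k$, which is independent of $f_j$ and $\ell_j$, and write $T=T_{c_{j+1}b_j^k}$. On $D_j$, decompose $Tf_j=\Phi+\Psi$ with $\Phi=T\ell_j$. Then $\Phi$ satisfies the same Lipschitz estimate as $\ell_j$, and $\|\Psi(\cdot)\|_2\le E_j$.

Let $v,vw\in D_{j+1}$ with $w\in\Gamma$. Since $(vw)^uz=(v^uz)w^{uz}$, estimate (3.3) gives

$$\Big\|\sum_z\mu(z)\big(\Phi((vw)^uz)-\Phi(v^uz)\big)\Big\|_2\le e^{C\eta_j}L_j\sigma(w).$$

The corresponding sum for $\Psi$ is its integral against $v^uw^u\mu-v^u\mu$. By (2.3), its norm is at most

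$$E_j\|w^u\mu-\mu\|_1\le CE_j\sigma(w)/h_j.$$

Both bounds are uniform in $k$, so (3.7) yields (3.9).

*Step 5: the oscillation.* For $t\in\Lambda$ we have $\rho(t^u)\le1$ by (3.4). For fixed $k$, the difference $\ell_{j+1}(t)-\ell_{j+1}(1)$ is the integral of $Tf_j(\cdot)-Tf_j(1)$ against $t^u\mu-\mu$. By (2.3), its norm is at most $CV_j/h_j$. Every element of $D_{j+1}$ has the form $tw$ with $\sigma(w)\le3h_{j+1}$. Therefore

$$V_{j+1}\le2E_{j+1}+3h_{j+1}L_{j+1}+CV_j/h_j. \tag{3.10}$$

*Step 6: proof of (3.1).* Put $m_j=V_j/h_j$. Since $\sum\eta_j<\infty$ and $h_{j_0}=nQ^{-j_0}$, inequalities (3.8) and (3.9) give

$$L_{j+1}\le C\sum_{i=j_0}^j\frac{E_i}{h_i}\le\frac{CR}n+C\sum_{i=j_0}^{j-1}\frac{m_i}{i^2}.$$

Dividing (3.10) by $h_{j+1}$, we obtain

$$m_{j_0}\le \frac{CR}n,\qquad m_{j+1}\le\frac{CR}n+C\sum_{i=j_0}^j\Big(\frac1{i^2}+\frac1{h_{i+1}}\Big)m_i.$$

The coefficients in parentheses sum to at most $4$, whatever $J$ is. The discrete Gronwall inequality gives $V_J=m_J\le CR/n$.

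For $a\in A$ we have $\rho(a)\le1$, so $a^{c_J}\in D(3)=D_J$ by (3.4). Consequently

$$\|T_ay-y\|_2=\|f_J(a^{c_J})-f_J(1)\|_2\le CR/n.$$

Summing the squares over $A$ gives $\|\operatorname{res}(y)\|_2\le CR/n$.

Given $N\ge C_3Q^{j_0}$, take the largest $J$ with $C_3Q^J\le N$ and put $W_Nx=y$. For smaller $N$ take $W_N=I$ and use $\operatorname{res}(x)\le2R$. This proves (3.1).

*Step 7: optimality.* Let $S$ be infinite. Apply Lemma 2.9 to the left regular representation $\pi$ on $\ell^2(G)$, with $\xi=1_{B(2N)}$. Let $X_i$ consist of the functions supported in $\{2N-i<|g|\le2N+i\}$. Then (2.8) holds.

Every $y\in\xi+X_N$ equals $1$ on $B(N)$ and vanishes outside $B(3N)$. Choose $g$ with $|g|=4N+1$. Since $gB(N)$ misses $B(3N)$ and $\pi$ is orthogonal,

$$|B(N)|^{1/2}\le\|\pi_gy-y\|\le(4N+1)\operatorname{res}(y).$$

Lemma 2.4(iii) now gives $\varepsilon_S(N)\ge1/(CN)$. □

We next give an algebraic obstruction to this rate.

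**Theorem 3.2.** *Let $S$ be a finitely generated monoid acting on $\mathbb C$ by maps $z\mapsto\kappa_gz+\beta_g$ with $0<|\kappa_g|\le1$. Suppose that $|\kappa_g|<1$ for some $g$, and that these maps have no common fixed point. Then there are constants $c,C>0$ such that*

$$\frac c{\sqrt{N\log N}}\le\varepsilon_S(N)\le\frac C{\sqrt N}\qquad(N\ge2). \tag{3.11}$$

*The upper bound holds for every finitely generated monoid.*

*Proof.* For the upper bound, let $x_{i+1}=(x_i+T_{a_i}x_i)/2$ with independent uniformly distributed $a_i\in A$. For $p\in\mathrm{Fix}(\varphi)$,

$$\|x_{i+1}-p\|^2\le\|x_i-p\|^2-\tfrac14\|x_i-T_{a_i}x_i\|^2.$$

Return $y=x_i$ with $i$ uniform in $\{0,\dots,N-1\}$. Summation gives $\mathbb E\operatorname{res}(y)^2\le4|A|\,\|x_0-p\|^2/N$.

For the lower bound, choose $a\in A$ with $|\kappa_a|<1$, and choose $b\in A$ which moves the fixed point of $a$. Then $\kappa_{ab}=\kappa_{ba}$ and $\Delta=\beta_{ab}-\beta_{ba}\ne0$. The formula

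$$g\cdot(u,z)=\Big(\kappa_gu,\ z+\frac{\beta_g}{\kappa_gu}\Big)$$

defines an action of $S$ on $\mathbb C^*\times\mathbb C$ by bijections which preserve the product of the Haar measures.

Put $q=1/|\kappa_a|$, and define the *height* $\eta$ of $(u,z)$ by $|u|=q^{-\eta}$. Each generator raises height by a constant in $[0,\theta]$, where $\theta\ge1$ is a fixed integer, and $a$ raises it by exactly $1$. Let $\beta=\max_{g\in A}|\beta_g|>0$. A generator which sends a point to height $\eta$ changes its coordinate $z$ by at most $\beta q^\eta$.

Let $k$ be the least positive integer with $|\Delta|q^{k-1}>6N\beta$, so that $k=O(\log N)$. Put

$$m=\theta N,\qquad r=N\beta q^{m+1},\qquad L=m+k+\theta+2.$$

Let $X$ be the real $L^2$ space of the region $0\le\eta<L$. Let $\pi_g$ push a function forward by $g$ and discard the part at heights $\eta\ge L$. Since heights never decrease, $\pi$ is an action by operators of norm at most one.

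Let $\xi\in X$ be the indicator of $\{|z|\le2r\}$. Put $X_0=\{0\}$. For $1\le i\le N$, let $X_i$ consist of the functions vanishing on

$$Z_i=\big\{\theta i\le\eta<m+1,\ \ \big||z|-2r\big|>ir/N\big\}.$$

For $0\le i<N$, the preimage of a point of $Z_{i+1}$ under a generator lies in $Z_i$, on the same side of the circle $|z|=2r$. Thus (2.8) holds.

Take $y\in\xi+X_N$, put $\delta=\operatorname{res}(y)$, and let $y_i$ be the restriction of $y$ to the layer $i\le\eta<i+1$. On its layer, $y_m$ equals $1$ for $|z|<r$ and vanishes for $|z|>3r$. In particular,

$$\|y_m\|^2\ge\frac{\|\xi\|^2}{4L}. \tag{3.12}$$

The function $\psi=\pi_a^ky_m$ lives on layer $m+k$ and has the same norm as $y_m$. For each $u$, its support in $z$ lies in a disc of radius $3r$. On this layer, the shifts of $z$ produced by $ab$ and $ba$ differ by at least $|\Delta|q^{m+k}>6r$, and neither image is truncated. Hence $\pi_{ab}\psi$ and $\pi_{ba}\psi$ have disjoint supports, and

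$$\|(\pi_{ab}-\pi_{ba})\psi\|=\sqrt2\,\|y_m\|. \tag{3.13}$$

On the other hand, orthogonality of the layers gives $\sum_{i=0}^{L-2}\|y_{i+1}-\pi_ay_i\|^2\le\delta^2$. By the Cauchy–Schwarz inequality,

$$\|y_{m+k}-\psi\|\le\sqrt k\,\delta.$$

Since $ab$ and $ba$ raise height by the same amount, $\pi_{ab}-\pi_{ba}$ maps different layers to orthogonal subspaces. Therefore

$$\|(\pi_{ab}-\pi_{ba})y_{m+k}\|\le\|(\pi_{ab}-\pi_{ba})y\|\le4\delta.$$

Together with (3.13), these estimates give $\sqrt2\,\|y_m\|\le(4+2\sqrt k)\delta$. By (3.12), $\delta\ge c\|\xi\|/\sqrt{Lk}$. Since $L=O(N)$, Lemma 2.9 completes the proof. □

**Remark 3.3.** Cancellativity cannot be omitted from Theorem 3.1. The monoid $\langle a,b\mid ab=a^2,\ ba=b^2\rangle$ has linear growth. On the space with orthonormal basis $e_1,\dots,e_{N+1},e_*$, let both generators send $e_i$ to $e_{i+1}$ for $i\le N$ and annihilate $e_*$. Put $\pi_ae_{N+1}=0$ and $\pi_be_{N+1}=e_*$. The relations hold. Take $\xi=\sum_{i=1}^{N+1} e_i$ and $X_i=\operatorname{span}\{e_1,\dots,e_i,e_*\}$ for $i\ge1$. On $\xi+X_N$ we have $\|\pi_ay-\pi_by\|=1$, so Lemma 2.9 gives $\varepsilon_S(N)\ge1/(2\sqrt{N+1})$.

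**Remark 3.4.** Polynomial growth is not necessary for the rate $O(1/N)$. If $S$ is a group, the $T_a$ are affine isometries whose inverses can be evaluated, and classical Chebyshev acceleration applies to the quadratic function $\sum_a\|y-T_ay\|^2$. We do not classify all monoids with $\varepsilon_S(N)=O(1/N)$.

## 4. Some Applications

We first return to (1.2), with the assumptions of [7]. The mapping $F:H\to H$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive, where $\delta,\lambda\in(0,1)$ and $\delta+\lambda>1$. We use only the following consequence [7, Lemma 2.7]: with $\tau=1-\sqrt{(1-\delta)/\lambda}$, the mapping $I-tF$ is $(1-t\tau)$-Lipschitz for $0<t\le1$. The mapping $f$ is a contraction with coefficient $\alpha$, and $\gamma>0$ satisfies $\gamma\alpha<\tau$. Then $P_{\mathrm{Fix}(\varphi)}(I-F+\gamma f)$ is a contraction, and its fixed point is the unique solution $x^*$ of (1.3).

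**Corollary 4.1.** *Let $S$ be a finitely generated cancellative monoid of polynomial growth, acting nonexpansively on $H$ with $\mathrm{Fix}(\varphi)\ne\emptyset$. Let $F,f,\gamma$ be as above, and let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Starting from $x_0\in H$, and using independent random choices, define*

$$y_n=W_{2^n}x_n,\qquad x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nF)y_n.$$

*Then $x_n$ and $y_n$ converge strongly to $x^*$ almost surely. Computing $y_0,\dots,y_n$ takes fewer than $2^{n+1}$ generator evaluations in total, and $\|\operatorname{res}(y_n)\|_2=O(2^{-n})$.*

*Proof.* Put $d=\gamma f(x^*)-Fx^*$ and $\tau'=\tau-\gamma\alpha$. Every realization of $W_N$ is nonexpansive and fixes $x^*$. Hence $\|y_n-x^*\|\le\|x_n-x^*\|$, and

$$\|x_{n+1}-x^*-\alpha_nd\|\le(1-\alpha_n\tau')\|x_n-x^*\|. \tag{4.1}$$

By induction, $\|x_n-x^*\|\le M_0=\max\{\|x_0-x^*\|,\|d\|/\tau'\}$. Applying (3.1) conditionally on $x_n$ gives $\|\operatorname{res}(y_n)\|_2\le CM_02^{-n}$.

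In particular $\sum\operatorname{res}(y_n)^2<\infty$ almost surely. Fix an outcome with this property. Since $x_{n+1}-y_n\to0$, we have $\operatorname{res}(x_n)\to0$. By the demiclosedness principle, all weak cluster points of $\{x_n\}$ lie in $\mathrm{Fix}(\varphi)$. Thus (1.3) gives $\limsup\langle d,x_n-x^*\rangle\le0$. From (4.1),

$$\|x_{n+1}-x^*\|^2\le(1-\alpha_n\tau')\|x_n-x^*\|^2+2\alpha_n\langle d,x_{n+1}-x^*\rangle,$$

and Lemma 2.2 applies. □

The convergence theorem for (1.2) applies to every monoid in the next corollary, although their optimal rates differ.

**Corollary 4.2.** *For $M\in GL_d(\mathbb Z)$, let $S=\mathbb Z^d\rtimes_M\mathbb N$ be the monoid of pairs $(v,k)$, $k\ge0$, with product $(v,k)(v',k')=(v+M^kv',k+k')$. It is finitely generated and cancellative, and it has a left regular sequence of finitely supported means.*

(i) *If all eigenvalues of $M$ are roots of unity, then $\varepsilon_S(N)\asymp1/N$.*

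(ii) *Otherwise, $c(N\log N)^{-1/2}\le\varepsilon_S(N)\le CN^{-1/2}$ for $N\ge2$.*

*Proof.* The elements $(\pm e_i,0)$ and $(0,1)$ generate $S$ inside the solvable group $G=\mathbb Z^d\rtimes_M\mathbb Z$. Each finite left Følner set of $G$ can be moved into $S$ by right multiplication with some $(0,k)$. The uniform measures on the resulting sets form a left regular sequence.

In case (i), a power of $M$ is unipotent. So $G$ is virtually nilpotent, $S$ has polynomial growth, and Theorem 3.1 applies.

In case (ii), Kronecker's theorem gives an eigenvalue off the unit circle. Since $|\det M|=1$, there is an eigenvalue $\kappa$ with $0<|\kappa|<1$. Choose a nonzero linear functional $\chi$ on $\mathbb C^d$ with $\chi\circ M=\kappa\chi$, and let $(v,k)$ act on $\mathbb C$ by $z\mapsto\kappa^kz+\chi(v)$. This action contains a strict contraction and a nonzero translation, so Theorem 3.2 applies. □

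**Corollary 4.3.** *A finitely generated solvable group is virtually nilpotent if and only if $\varepsilon_S(N)=O(1/N)$ for each of its finitely generated submonoids $S$.*

*Proof.* Finitely generated submonoids of a virtually nilpotent group satisfy the assumptions of Theorem 3.1. By Rosenblatt [15], a finitely generated solvable group which is not virtually nilpotent contains a free monoid on two generators. Let these act by $z\mapsto z/2$ and $z\mapsto z+1$, and apply Theorem 3.2. □

## References

[1] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[2] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM Journal on Optimization*, vol. 27, pp. 640–660, 2017.

[3] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optimization Letters*, vol. 15, pp. 405–418, 2021.

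[4] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," in *Proceedings of the 39th International Conference on Machine Learning*, 2022.

[5] T. Shimizu and W. Takahashi, "Strong convergence to common fixed points of families of nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 211, pp. 71–83, 1997.

[6] A. T. Lau, H. Miyake, and W. Takahashi, "Approximation of fixed points for amenable semigroups of nonexpansive mappings in Banach spaces," *Nonlinear Analysis*, vol. 67, pp. 1211–1225, 2007.

[7] H. Piri and H. Vaezi, "Strong convergence of a generalized iterative method for semigroups of nonexpansive mappings in Hilbert spaces," *Fixed Point Theory and Applications*, vol. 2010, Article ID 907275, 2010.

[8] R. E. Bruck, "A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces," *Israel Journal of Mathematics*, vol. 32, pp. 107–116, 1979.

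[9] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé V, École Polytechnique, 1981.

[10] P. Pansu, "Croissance des boules et des géodésiques fermées dans les nilvariétés," *Ergodic Theory and Dynamical Systems*, vol. 3, pp. 415–445, 1983.

[11] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity*, vol. 8, pp. 153–175, 1992.

[12] R. I. Grigorchuk, "Cancellative semigroups of polynomial growth" (Russian), *Matematicheskie Zametki*, vol. 43, pp. 305–319, 1988.

[13] D. V. Osin, "Subgroup distortions in nilpotent groups," *Communications in Algebra*, vol. 29, pp. 5439–5463, 2001.

[14] C. Druţu and M. Kapovich, *Geometric Group Theory*, vol. 63 of *Colloquium Publications*, American Mathematical Society, 2018.

[15] J. M. Rosenblatt, "Invariant measures and growth conditions," *Transactions of the American Mathematical Society*, vol. 193, pp. 33–53, 1974.
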